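# POLYNOMIAL INFERENCE FROM POSITIVE SAMPLES WITHOUT EVENNESS: UNAMBIGUOUS GRAMMARS OF BOUNDED WIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a fixed alphabet, almost terminal-fixed linear languages are shown to be inferable from positive samples in polynomial time and data, even when the productions generate terminal words of unknown, unequal and unbounded lengths. More generally, this holds for all unambiguous context-free grammars without λ-productions and chain productions whose width is bounded by a constant. The width is the size of the grammar when each run of terminals counts as one symbol. The result fails if a word may have two derivation trees.

**Key Words and Phrases:** grammatical inference, positive samples, characteristic sample, linear language, unambiguous grammar, formal power series.

## 1. Introduction

Mäkinen [13] has shown that an even linear language is inferable from positive samples if it has an *almost terminal-fixed* grammar, in which the terminals $a$ and $b$ of a production $A\to aBb$ determine $B$. If they also determine $A$, linear time suffices. The proof uses Takada's reduction [19]. An even grammar consumes both ends of a word at the same speed, so only a regular control set remains to be found. Later work has enlarged the class to the LRS(k) languages [11], to locally testable even linear languages [17], and to function distinguishable control sets [5]. In all these results the shape of the derivations is known in advance.

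This note removes that assumption. We prove that, for each fixed $m$, the unambiguous context-free grammars of width at most $m$ without λ-productions and chain productions are inferable from positive samples in polynomial time. If no run of terminals in the target grammar is longer than $d$, then $O(d^{2m})$ examples of length $O(d)$ suffice (Theorem 2).

For each fixed alphabet, this covers the almost terminal-fixed grammars with productions $A\to uBv$, where $u$ and $v$ are arbitrary nonempty words (Corollary 1). Mäkinen's class over a fixed alphabet is finite. The new class is infinite and contains languages that are not even linear. Section 5 shows that neither the unambiguity nor the bound on the alphabet can be dropped from the respective results.

The closest earlier result is due to Shinohara [18], who proved that grammars with a bounded number of productions are identifiable from positive data. His theorem allows ambiguity but gives no polynomial bounds. Miyano, Shinohara and Shinohara [15] obtained polynomial PAC algorithms for bounded systems by using both positive and negative examples. We borrow from these papers the ideas of adding productions in a bounded number of stages and of building them from factors of the examples.

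Other polynomial algorithms find hidden terminal words in regular languages [20, 21], use negative samples [9], or assume substitutability instead of bounded width [4, 12, 22]. To our knowledge, polynomial time and data from positive samples were not known even for unambiguous linear grammars with a bounded number of productions.

The main difficulty is to bound the length of an example that refutes a wrong conjecture. Theorem 1 gives a linear bound. Its proof applies Hilbert's basis theorem to a numerical encoding of words, an idea taken from the proofs of Ehrenfeucht's conjecture [1, 7]. Comparing unambiguous grammars by counting their words goes back to Semenov [16].

## 2. Notations and preliminaries

Standard notions are as in [10]. By a *grammar* we mean a context-free grammar without productions of the forms $A\to\lambda$ and $A\to B$. Whether the empty word occurs in a sample can be recorded separately. We regard a grammar as a set of productions with start symbol $S$. This set may be empty or contain useless productions. Words are ordered first by length and then lexicographically.

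A *block* is a maximal nonempty run of terminals in a right-hand side. The *width* of a grammar is the total length of its right-hand sides when each block counts as one symbol. Thus a linear grammar with $k$ productions has width at most $3k$. We write $d(G)$ for the length of the longest block of $G$, or 1 if there is none. A reduced grammar of width at most $m$ has at most $m$ nonterminals. We therefore take the nonterminals of all grammars of width at most $m$ from one fixed set of $m$ symbols.

Let $G(w)$ be the number of derivation trees of $w$ in $G$. It is finite, since such a tree has fewer than $2|w|$ internal nodes. The grammar is *unambiguous* if $G(w)\le 1$ for all $w$. The *census* of $G$ is the sequence $c_1(G),c_2(G),\dots$, where

$$c_n(G)=\sum_{|w|=n}G(w).$$

The *frame* $F$ of $G$ is obtained by replacing each occurrence of a block by a new letter of its own. If $h$ is the nonerasing homomorphism that restores the blocks, then

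$$G(w)=\sum_{h(x)=w}F(x).$$

Up to renaming, there are finitely many frames of width at most $m$.

A *sample* of $L$ is a finite set $R\subseteq L$, and $\ell$ denotes the total length of its words. A sample $T$ is *characteristic* for an inference algorithm if the algorithm outputs a grammar for $L$ on every sample $R$ with $T\subseteq R\subseteq L$. If this grammar is always the same, the algorithm identifies $L$ in the limit [6]. Inference in *polynomial time and data* [8] means that the running time is polynomial in $\ell$, and that there are characteristic samples of total length polynomial in the size of the target grammar.

We shall use the following immediate fact.

(∗) If an algorithm identifies a proper subset $L'$ of $L$ in the limit, then no characteristic sample of $L$ is contained in $L'$.

## 3. Words that separate two grammars

The *order* of a nonzero series in $\mathbb Q[[t]]$ is the least exponent with a nonzero coefficient. Order bounds for algebraic series are well known (see, e.g., [3]). We need one that is linear in the degrees of the coefficients.

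**Lemma 1.** Let $P_1,\dots,P_k$ be rational polynomials in parameters $p=(p_1,\dots,p_r)$ and unknowns $y=(y_1,\dots,y_k)$, and let $g$ be a rational polynomial in $y$. There is a constant $C$, computable from $P$ and $g$, with the following property. Suppose that $p\in\mathbb Q[t]^r$ has entries of degree at most $d$, and that $y\in\mathbb Q[[t]]^k$ satisfies

$$y=P(p,y),\qquad \det\bigl(I-\partial P/\partial y\bigr)(p,y)\ne0. \tag{1}$$

Then $g(y)$ is zero or has order at most $Cd$.

*Proof.* Let $K$ be an algebraic closure of $\mathbb Q((t))$. Let $W$ be the set of pairs $(p,z)\in K^r\times K$ such that $z=g(y)$ for some $y\in K^k$ satisfying (1). Algebraically closed fields admit effective quantifier elimination [14]. Hence $W$ is defined by a Boolean combination of equations $q_i(p,z)=0$, where $q_1,\dots,q_e$ are rational polynomials computable from $P$ and $g$. Let $C$ bound their total degrees.

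Fix $p$. Every $y$ satisfying (1) is an isolated solution of $y=P(p,y)$. There are finitely many such solutions, so only finitely many $z$ satisfy $(p,z)\in W$.

Let $(p,z_0)\in W$. We claim that some $q_i(p,\cdot)$ is a nonzero polynomial with root $z_0$. Otherwise every equation $q_i(p,z)=0$ has the same truth value at $z_0$ as at all but finitely many $z\in K$. Then $(p,z)\in W$ for infinitely many $z$, a contradiction.

Now take $p$ and $y$ as in the statement, and suppose that $z_0=g(y)\neq0$. Dividing the polynomial just found by a power of $z$, we obtain

$$a_0+a_1z_0+\dots+a_nz_0^n=0,$$

where $a_0\neq0$ and all $a_i\in\mathbb Q[t]$ have degree at most $Cd$. Thus $z_0$ divides $a_0$ in $\mathbb Q[[t]]$, and its order is at most $Cd$. ∎

The lemma applies directly to a census. However, two grammars with the same census may generate different words. We therefore also weight each word by the powers of a number that encodes it. The point is that a bounded number of powers suffices, however long the blocks are.

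**Theorem 1.** For every $m$ there are positive integers $B_m$ and $C_m$ such that the following hold for all grammars $G$ and $H$ of width at most $m$, over any alphabet, with $d(G),d(H)\le d$.

(a) If $G(w)\neq H(w)$ for some $w$, then this holds for some $w$ with $|w|\le C_md$.

(b) If $c_n(G)\neq c_n(H)$ for some $n$, then this holds for some $n\le B_md$.

Moreover, $B_m$ is computable from $m$.

*Proof.* Since there are finitely many frames, it suffices to find constants for fixed frames $F$ and $F'$ of $G$ and $H$. Make their letters and nonterminals disjoint. Let $Z$ be the set of all their letters, and let $h:Z^*\to\Sigma^*$ restore the blocks of both grammars.

*Step 1: finitely many series suffice.* For each $z\in Z$ take commuting variables $X_z,Y_z,T_z$. For $x=z_1\cdots z_n\in Z^+$ put $T(x)=T_{z_1}\cdots T_{z_n}$, and let $X(x)$ be the upper right entry of

$$\begin{pmatrix}Y_{z_1}&X_{z_1}\\0&1\end{pmatrix}\cdots\begin{pmatrix}Y_{z_n}&X_{z_n}\\0&1\end{pmatrix}.$$

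For $j\geq0$ define

$$M_j=\sum_{x\in Z^+}\bigl(F(x)-F'(x)\bigr)\,X(x)^j\,T(x).$$

Each monomial in the $T_z$ arises from finitely many $x$. Hence $M_j$ belongs to the ring $\mathcal R$ of formal power series in the $T_z$ with coefficients in $\mathbb Q[X_z,Y_z : z\in Z]$. This ring is Noetherian, by Hilbert's basis theorem and its analogue for power series. So there is a $J$ such that every $M_j$ lies in the ideal generated by $M_0,\dots,M_J$. The number $J$ depends only on the frames, and not on $\Sigma$ or $h$.

*Step 2: specialization.* Identify $\Sigma$ with $\{1,\dots,s\}$. For $w=a_1\cdots a_n$ put

$$\nu(w)=\sum_{i=1}^n a_i(s+1)^{i-1},\qquad N(w)=\begin{pmatrix}(s+1)^{n}&\nu(w)\\0&1\end{pmatrix}.$$

The map $\nu$ is injective, and $N(uv)=N(u)N(v)$. Since $h$ is nonerasing, the substitution

$$X_z\mapsto\nu(h(z)),\qquad Y_z\mapsto(s+1)^{|h(z)|},\qquad T_z\mapsto t^{|h(z)|}$$

defines a ring homomorphism $\varphi:\mathcal R\to\mathbb Q[[t]]$. We have

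$$\varphi(M_j)=\sum_{w\in\Sigma^+}\bigl(G(w)-H(w)\bigr)\,\nu(w)^j\,t^{|w|}. \tag{2}$$

Suppose that $G(w)\ne H(w)$ for some $w$ of length $n$. The words of length $n$ have distinct values of $\nu$, and a Vandermonde matrix is nonsingular. Hence $t^n$ has a nonzero coefficient in some $\varphi(M_j)$. By Step 1, $\varphi(M_j)\neq0$ for some $j\le J$. By (2), the order of this series is the length of a word on which $G$ and $H$ differ. It remains to bound the order.

*Step 3: the order.* Fix $j$, and put

$$\Phi(x)=t^{|h(x)|}\,N(h(x))^{\otimes j},$$

where $\otimes j$ denotes the $j$th Kronecker power (the scalar 1 if $j=0$). The map $\Phi$ is multiplicative, and the upper right entry of $\Phi(x)$ is $t^{|h(x)|}\nu(h(x))^j$.

For a nonterminal $A$ of either frame, let $U_A$ be the sum of $\Phi(x)$ over all derivation trees with root $A$, where $x\in Z^+$ is the yield of the tree. For $z\in Z$ put $U_z=\Phi(z)$. Splitting the trees at the root gives

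$$U_A=\sum_{A\to\alpha_1\cdots\alpha_k}U_{\alpha_1}\cdots U_{\alpha_k},$$

where the sum runs over the $A$-productions of the frame.

Regard the entries of the $U_A$ as unknowns $y$ and those of the $U_z$ as parameters $p$. We obtain a system $y=P(p,y)$ in which $P$ depends only on the frames and on $j$. The parameters are polynomials in $t$ of degree at most $d$.

All the entries have zero constant term. Since there are no chain productions, every monomial of $P$ that contains an unknown has at least two factors. Hence $\partial P/\partial y$ vanishes modulo $t$, and the determinant in (1) has constant term 1.

Finally, $\varphi(M_j)$ is the difference of two unknowns, namely the upper right entries of the matrices of the two start symbols. By Lemma 1 it is zero or has order at most $Cd$, where $C$ depends only on the frames and on $j$. Taking the maximum over $j\le J$ proves (a).

For (b), note that $\varphi(M_0)=\sum_n(c_n(G)-c_n(H))t^n$. Only Step 3 with $j=0$ is needed, so the constant is computable. ∎

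The proof gives no way to compute $C_m$. The algorithm below uses only $B_m$, and $C_m$ appears only in its analysis.

## 4. Grammars of bounded width and terminal-fixed linear languages

Fix $m$. Call a family $\mathcal G$ of grammars of width at most $m$ *admissible* if it is nonempty, closed under deleting productions, and recognizable in polynomial time. The family of all grammars of width at most $m$ is admissible. An admissible family may contain ambiguous grammars, and we never test for ambiguity.

An *extension* of $H$ by a word $w$ is a grammar in $\mathcal G$ that properly contains $H$ and in whose new productions every block is a factor of $w$. The following algorithm searches the extensions, always preferring a grammar with few short derivations.

**Algorithm INFER.** The input is a sample $R$. The list $Q$ initially contains only the empty grammar. Repeat the following round.

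1. Remove from $Q$ a grammar $H$ with lexicographically least census. Break ties by the order of the encodings of the grammars.
2. If $R\subseteq L(H)$, output $H$ and stop.
3. Otherwise choose the least word $w$ of $R\setminus L(H)$, and insert into $Q$ all extensions of $H$ by $w$.

If $Q$ becomes empty, output the grammar with productions $S\to w$ for $w\in R$.

Every insertion corresponds to its own chain

$$\emptyset=H_0\subset H_1\subset\dots\subset H_k,$$

where $H_{i+1}$ is an extension of $H_i$ by the word chosen for $H_i$. The width grows at each step, so $k\le m$. Each grammar has finitely many extensions by a given word. Hence the algorithm stops, and this remains true if we formally allow $R$ to be infinite.

Given $R$, a chain is determined by the frames of the successively added productions and by the positions of at most $m$ blocks in the chosen words. There are boundedly many possibilities for the frames. If all chosen words have length at most $n$, there are at most $n^2$ positions for each block. We have proved

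**Lemma 2.** If all words chosen in step 3 have length at most $n$, where $n\ge1$, then INFER makes $O(n^{2m})$ insertions and rounds. The constant depends only on $m$.

We can now prove the main result.

**Theorem 2.** Fix $m$ and an admissible family $\mathcal G$ of grammars of width at most $m$.

(a) INFER runs in time polynomial in $\ell$ on every sample.

(b) Let $G\in\mathcal G$ be unambiguous, and put $d=d(G)$. Then $L(G)$ has a characteristic sample of $O(d^{2m})$ words, each of length $O(d)$. On all samples of $L(G)$ containing it, INFER performs the same $O(d^{2m})$ rounds and outputs the same unambiguous grammar for $L(G)$.

The constants in (b) depend only on $m$. In particular, the unambiguous grammars of width at most $m$ are inferable from positive samples in polynomial time and data.

*Proof.* (a) By Lemma 2 there are $O(\ell^{2m})$ insertions and rounds, and all blocks have length at most $\ell$. Parsing the sample and listing the extensions take polynomial time.

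By Theorem 1(b), two censuses can be compared by their first $B_m\ell$ terms. These terms can be computed by dynamic programming, because the number of trees with a given root and yield length $n$ is determined by the corresponding numbers for smaller lengths. The numbers involved have $O(\ell)$ bits.

(b) Put $L=L(G)$. Consider first the formal run of INFER with $R=L$.

*Every removed grammar has a census lexicographically at most that of $G$.* We show that $Q$ contains a subset of $G$ at the start of every round. This is true initially. Suppose that a subset $H$ of $G$ is removed and a word $w\in L\setminus L(H)$ is chosen. Add to $H$ the productions used in the derivation tree of $w$ in $G$. The result is a subset of $G$, so it belongs to $\mathcal G$. It properly contains $H$, and its new blocks are factors of $w$. It is therefore inserted into $Q$.

The census of a subset of $G$ is termwise at most that of $G$, so the claim follows from step 1. We also see that $Q$ is never empty at the start of a round.

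*Every removed grammar is correct or misses a short word.* Let $H$ be removed. If $H(w)=G(w)$ for all $w$, then $H$ is an unambiguous grammar for $L$, and the run stops.

Otherwise let $n$ be the least length of a word on which $H$ and $G$ differ. Suppose that $H$ generates every word of $L$ of length $n$. Since $G$ is unambiguous, $H(w)\ge G(w)$ for all $w$ of length $n$, with strict inequality for at least one. The censuses then agree below $n$, while $c_n(H)>c_n(G)$. This contradicts the first claim.

Hence $L\setminus L(H)$ contains a word of length $n$. The run does not stop in this round, and by Theorem 1(a) the chosen word has length at most

$$n\le C_m\max\{d,\,d(H)\}. \tag{3}$$

*The characteristic sample.* Consider a chain $H_0\subset H_1\subset\dots\subset H_k$ of the run. The new blocks of $H_{i+1}$ are factors of the word chosen for $H_i$. By (3) and induction, $d(H_i)\le C_m^{\,i}d$. Thus every chosen word has length at most $C_m^{\,m+1}d$. By Lemma 2 the run has $O(d^{2m})$ rounds, and by the second claim it ends with an unambiguous grammar for $L$.

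Let $T$ be the set of chosen words, and let $T\subseteq R\subseteq L$. In every round but the last, the least word of $L\setminus L(H)$ belongs to $R$, so it is also the least word of $R\setminus L(H)$. In the last round, $R\subseteq L=L(H)$. By induction on the rounds, the run on $R$ coincides with the run on $L$. ∎

We now return to linear grammars. Consider grammars with productions of the forms

$$A\to uBv\quad(u,v\in\Sigma^+),\qquad A\to ab,\qquad A\to a.$$

Call $A\to uBv$ an *$(a,b)$-production* if $u$ begins with $a$ and $v$ ends with $b$. The grammar is *almost terminal-fixed* if, for every $(a,b)$, all $(a,b)$-productions have the same right-hand side. It is *terminal-fixed* if there is at most one $(a,b)$-production for every $(a,b)$. When always $|u|=|v|=1$, these are the definitions of [13].

For example, the terminal-fixed grammar $S\to a^pSb^q\mid c$, with $p,q\ge1$, generates $\{a^{pn}cb^{qn}: n\ge0\}$. For $p\neq q$ this language is not even linear, since pumping in an even grammar would add equally many $a$'s and $b$'s. In the grammar $S\to aSb\mid bSaa\mid c$, the ratio at which the two ends are consumed even varies from word to word.

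An almost terminal-fixed grammar is unambiguous. Indeed, a word of length at most 2 can only be derived by a terminating production. For a longer word, the first and last letters determine the first production. The same observation shows that, over a fixed alphabet, a word can be parsed in linear time.

If such a grammar is reduced and $|\Sigma|=s$, it has at most $s^2+1$ nonterminals. Each has at most $s^2$ continuing and $s^2+s$ terminating productions. The width is therefore at most

$$m=(s^2+1)(4s^2+s).$$

The almost terminal-fixed grammars of width at most $m$ form an admissible family, so Theorem 2 applies. On a sample containing the characteristic sample, each round scans the sample in time $O(\ell)$, and all the other work is polynomial in $d$. This gives

**Corollary 1.** For every fixed alphabet, the almost terminal-fixed linear languages are inferable from positive samples in polynomial time and data. If the target grammar has blocks of length at most $d$, the running time on samples containing the characteristic sample is at most $\ell$ times a polynomial in $d$. The polynomial depends only on the size of the alphabet.

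Thus, for each target, the time is eventually linear in the length of the sample. The grammars of [13] have $d\le2$.

## 5. Ambiguity, large alphabets and reversible control sets

Shinohara's theorem [18] holds for ambiguous grammars. In contrast, the bound of Theorem 2 does not survive even the smallest degree of ambiguity.

**Theorem 3.** There are an alphabet and a number $m$ with the following property. Consider the grammars $G$ of width at most $m$ with $G(w)\le2$ for all $w$. No algorithm identifies their languages with characteristic samples whose word lengths are bounded by a computable function of $d(G)$.

*Proof.* Apply the standard reduction to the modified Post correspondence problem [10, Section 8.5] to a fixed Turing machine with a nonrecursive language. Only the initial pair depends on the input. We obtain fixed homomorphisms $g,h:I^*\to\Delta^*$ for which the following problem is undecidable: given $y\in\Delta^+$, is there an $x\in I^*$ with $g(x)=y\,h(x)$?

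Take $I$, $\Delta$ and $\{c\}$ disjoint, and write $x^R$ for the mirror image of $x$. Put

$$V=\{z\,c\,x^R: z\in\Delta^*,\ x\in I^*,\ z\neq g(x)\},\qquad K_y=\{y\,h(x)\,c\,x^R:x\in I^*\}.$$

The mirror image of $V$ is deterministic context-free, so $V$ has an unambiguous grammar. The language $K_y$ has the unambiguous grammar with productions $S\to yA$, $A\to c$, and $A\to h(i)Ai$ for $i\in I$.

Make the nonterminals of the two grammars disjoint, and add a new start symbol with the right-hand sides of both old ones. This gives a grammar $G_y$ for $V\cup K_y$ in which every word has at most two derivation trees. Its width does not depend on $y$. Choose $m$ to bound this width and that of the grammar for $V$.

The instance $y$ has a solution if and only if $K_y\setminus V$ is nonempty. In that case, by (∗), every characteristic sample of $L(G_y)$ contains a word of $K_y\setminus V$. A computable bound on the length of this word would decide the problem by a finite search. ∎

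Mäkinen's method does not need a fixed alphabet. The next theorem shows that this advantage is lost as soon as productions of the form $A\to aBbc$ are allowed.

**Theorem 4.** For every $n\ge1$ there is a terminal-fixed even linear language $L_n$ over $3n+2$ letters, generated with $2n+1$ productions, that has the following property. If an algorithm identifies all terminal-fixed linear languages over this alphabet that have grammars of width at most $12n$ with blocks of length at most 2, then every characteristic sample of $L_n$ has $2^n$ words.

*Proof.* Let

$$L_n=\{x_1\cdots x_n\,e\,c_{n+1}c_n\cdots c_1 : x_i\in\{a_i,b_i\}\}.$$

It is generated from $A_1$ by the productions $A_i\to x_iA_{i+1}c_i$, for $1\le i\le n$ and $x_i\in\{a_i,b_i\}$, together with $A_{n+1}\to ec_{n+1}$.

Fix a word $w\in L_n$ beginning with $w_1\cdots w_n$, and let $\bar w_i$ be the other letter of $\{a_i,b_i\}$. Take the start symbol $A_1$ and the productions

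$$\begin{aligned}
A_i&\to w_i\,A_{i+1}\,c_i &&(1\le i<n),\\
A_i&\to \bar w_i\,B_{i+1}\,c_{i+1}c_i &&(1\le i\le n),\\
B_i&\to x_i\,B_{i+1}\,c_{i+1} &&(2\le i\le n,\ x_i\in\{a_i,b_i\}),\\
B_{n+1}&\to e.
\end{aligned}$$

The continuing productions have pairwise distinct pairs of outer letters, so the grammar is terminal-fixed. Its width is at most $12n$. A derivation terminates exactly when it passes from the $A_i$ to the $B_i$, which happens at the first letter that differs from $w$. Hence the grammar generates $L_n\setminus\{w\}$. By (∗), every characteristic sample of $L_n$ contains $w$. ∎

In particular, the bound in Theorem 2 must grow at least exponentially with $m$.

Finally, one may ask whether Corollary 1 can be combined with the larger classes of control sets mentioned in the introduction. The control word of $a_1\cdots a_k\,z\,b_k\cdots b_1$, where $1\le|z|\le2$, is $(a_1,b_1)\cdots(a_k,b_k)\,z$, with $z$ counted as one symbol. A regular language is *zero-reversible* if any two of its left quotients are equal or disjoint [2]. Such languages are $k$-reversible for every $k$, and they belong to all the classes of [5].

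**Theorem 5.** Over the alphabet $\{a,b,c\}$, no algorithm identifies in the limit both all terminal-fixed linear languages and all even linear languages with zero-reversible control sets.

*Proof.* The language $L=\{a^ncb^{2n}:n\geq0\}$ is terminal-fixed linear. Let $L^{(k)}$ be its finite subset with $n\le k$, and consider the control set of $L^{(k)}$.

Its quotient by $(a,b)^i$ consists of the control words of $a^{n-i}cb^{2n-i}$ for $i\le n\le k$. Each of these words determines $i$, so the quotients for different $i$ are disjoint. Every other prefix of a control word has consumed the letter $c$ and determines $n$. Its quotient consists of a single word, which does not involve $c$. Hence the control set is zero-reversible.

The languages $L^{(k)}$ form an infinite ascending chain with union $L$. By Gold's argument [6], no algorithm identifies all members of such a chain together with its union. ∎

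## 6. Concluding remarks

Evenness is not needed for polynomial inference of almost terminal-fixed languages over a fixed alphabet. Unambiguity and bounded width suffice, even for nonlinear grammars. By Theorem 5, this extension of [13] cannot be merged with the extension through reversible control sets.

The degree of our polynomials grows with $m$, and we leave it open whether this is necessary. We also do not know whether $C_m$ has a computable bound. By Theorem 1(a), such a bound would decide the equivalence problem for unambiguous context-free grammars.

## References

[1] Albert, M.H., and Lawrence, J., A proof of Ehrenfeucht's conjecture, *Theoret. Comput. Sci.* **41** (1985), 121–123.

[2] Angluin, D., Inference of reversible languages, *J. ACM* **29** (1982), 741–765.

[3] Balaji, N., Clemente, L., Nosan, K., Shirmohammadi, M., and Worrell, J., Multiplicity problems on algebraic series and context-free grammars, In: *Proc. LICS*, 2023.

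[4] Clark, A., and Eyraud, R., Polynomial identification in the limit of substitutable context-free languages, *J. Mach. Learn. Res.* **8** (2007), 1725–1745.

[5] Fernau, H., Identification of function distinguishable languages, *Theoret. Comput. Sci.* **290** (2003), 1679–1711.

[6] Gold, E.M., Language identification in the limit, *Inform. Contr.* **10** (1967), 447–474.

[7] Guba, V.S., Equivalence of infinite systems of equations in free groups and semigroups to finite subsystems, *Mat. Zametki* **40** (1986), 321–324.

[8] de la Higuera, C., Characteristic sets for polynomial grammatical inference, *Mach. Learn.* **27** (1997), 125–138.

[9] de la Higuera, C., and Oncina, J., Inferring deterministic linear languages, In: *Proc. COLT*, LNCS 2375, 2002.

[10] Hopcroft, J.E., and Ullman, J.D., *Introduction to Automata Theory, Languages, and Computation*, Addison-Wesley, 1979.

[11] Koshiba, T., Mäkinen, E., and Takada, Y., Learning deterministic even linear languages from positive examples, *Theoret. Comput. Sci.* **185** (1997), 63–79.

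[12] Kuriyama, T., Distributional learning of context-free languages under fixed finite-semigroup typing, arXiv:1409.6247.

[13] Mäkinen, E., A note on the grammatical inference problem for even linear languages, Report A-1994-9, Department of Computer Science, University of Tampere, 1994.

[14] Marker, D., *Model Theory: An Introduction*, Springer, 2002.

[15] Miyano, S., Shinohara, A., and Shinohara, T., Polynomial-time learning of elementary formal systems, *New Gener. Comput.* **18** (2000), 217–242.

[16] Semenov, A.L., Algorithmic problems for power series and for context-free grammars, *Soviet Math. Dokl.* **14** (1973), 1319–1322.

[17] Sempere, J.M., and García, P., Learning locally testable even linear languages from positive data, In: *Proc. ICGI*, LNCS 2484, 2002.

[18] Shinohara, T., Rich classes inferable from positive data: length-bounded elementary formal systems, *Inform. Comput.* **108** (1994), 175–186.

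[19] Takada, Y., Grammatical inference for even linear languages based on control sets, *Inform. Process. Lett.* **28** (1988), 193–199.

[20] Tanida, N., and Yokomori, T., Polynomial-time identification of strictly regular languages in the limit, *IEICE Trans. Inf. Syst.* **E75-D** (1992), 125–132.

[21] Yokomori, T., On polynomial-time learnability in the limit of strictly deterministic automata, *Mach. Learn.* **19** (1995), 153–179.

[22] Yoshinaka, R., Identification in the limit of k,l-substitutable context-free languages, In: *Proc. ICGI*, LNCS 5278, 2008.
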